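# Filtered decomposition pursuit: bicriteria sparse approximation for arbitrary matrices in nearly the square root of exhaustive-search time

Claude

*Autonomous unpublished manuscript*

**Keywords:** linear inverse problem, sparse approximation, decomposition pursuit, meet in the middle, ill-conditioned matrix, polynomial partitioning

## Abstract

Guarantees for fast sparsity-aware algorithms require a well-conditioned measurement matrix. For an arbitrary $m\times n$ matrix, competing with the best $K$-sparse fit has meant examining $n^{K-O(1)}$ supports. We show that decomposition nearly halves this exponent if the output may use additional columns. For every matrix and every observation, our randomized algorithm attains $1+\gamma$ times the best $K$-sparse residual with at most $e^{O(K/\varepsilon^2)}/\gamma$ columns, a number independent of the size and conditioning of the matrix. For fixed $K,\varepsilon,\gamma$ and integer data, the expected number of real-arithmetic operations is $n^{(1+\varepsilon)\lceil K/2\rceil}$ times a polynomial in $m$ and the bit length. Exact and stable recovery follow whenever the spark exceeds a bound independent of $n$. A second algorithm needs no additional columns, but is restricted to noiseless data and to matrices outside a null set. For fixed even $K$, it recovers every $K$-sparse signal from $2K$ measurements in expected time $O(n^{2K/3})$.

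## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ be a measurement matrix, and let

$$y=Ax^*+\nu \tag{1.1}$$

be the observations of a signal $x^*$ with at most $K$ nonzero entries. The associated linear inverse problem (LIP) asks for a sparse vector that explains $y$ about as well as $x^*$ does.

Zhao, Sun, Liu and Yu [23] proposed to solve a large LIP by decomposition. Splitting $x^*=x_1^*+x_2^*$ splits the noiseless observation into *allocations* $y_i=Ax_i^*$, and knowledge of the allocations would reduce the LIP to smaller ones. Their general decomposition pursuit searches for the allocations by alternating updates. It is analysed under a restricted isometry assumption, which is also the setting in which undecomposed methods succeed. This leaves a basic question: *does a search for the allocations reduce the cost of the problems that those methods cannot solve?* Earlier work on such problems falls into three groups.

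**Methods that depend on conditioning.** Thresholding, greedy and convex methods run in polynomial time, but their guarantees involve restricted isometry constants or related quantities [13, 20]. Under complexity assumptions, a polynomial-time method cannot avoid such a dependence, even if it may return many more than $K$ columns [12, 19]. Prediction is tractable for arbitrary matrices when the support is random [7].

**Methods for arbitrary matrices.** Exhaustive search examines $\binom nK$ supports. Har-Peled, Indyk and Mahabadi [16] and Cardinal and Ooms [6] use geometric search to reduce the enumeration to about $n^{K-1}$ supports. For Gaussian designs with arbitrary known covariance and constant $K$, Kelner, Koehler, Meka and Rohatgi [18] gain a fixed polynomial factor with a predictor that need not be $K$-sparse. If the output must be $K$-sparse, Gupte and Vaikuntanathan [14] give conditional evidence that exhaustive search cannot be substantially improved.

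**Meet-in-the-middle methods.** When the coefficients belong to a small finite set, one can list all values of $y_1$ and of $y-y_2$ and look for a match. This idea of Horowitz and Sahni [17] gives the exponent $\lceil K/2\rceil$. With real coefficients, each half-support contributes a whole subspace of allocations. Discretizing these subspaces brings back the condition number, since $y_1$ and $y_2$ can be arbitrarily larger than $y$.

In this paper we develop *filtered decomposition pursuit* (FDP), which matches the subspaces directly. It repeats three steps.

1. The space is rescaled so that most pairs of candidate subspaces become nearly orthogonal.
2. A bounded number of columns is sampled to account for the directions that the rescaling has suppressed.
3. Gaussian filters distribute the candidates among smaller subproblems.

If the true allocation survives the rescaling, the filters keep the two halves of the support together. If it is suppressed, the sampled columns can stand in for one half, and a scan over the other half reduces the residual.

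We make three contributions.

First, FDP attains $1+\gamma$ times the best $K$-sparse residual for every matrix, using $e^{O(K/\varepsilon^2)}/\gamma$ columns. Its cost depends on $n$ only through $\binom n{\lceil K/2\rceil}^{1+\varepsilon}$ (theorem 4.5). For non-integer data, a coefficient bound and a tolerance enter the cost logarithmically. To our knowledge, all earlier algorithms with this residual guarantee, and with sparsity independent of $m$, $n$ and the conditioning, have exponent $K-O(1)$. The result is informative when $K$ is at most a small multiple of $\log m$.

Second, we deduce stable recovery under a spark condition and a prediction bound for every design. For integer data, we also show that the uniqueness condition $\operatorname{spark}(A)>2K$ alone allows noiseless recovery with exponent $K-c\log K$ when $K$ is large (corollaries 4.6 and 4.7).

Third, for fixed $m>K$, almost every matrix and noiseless data, we obtain the exponent $a(m-2)/(m-a-1)+\varepsilon$, where $a=\lceil K/2\rceil$, with no loss of sparsity (theorem 5.1).

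Several ingredients are borrowed. The rescaling is a regularized form of radial isotropic position [3, 11], computed by an iteration similar to the one for Lewis weights [9]. The sampling is a form of ridge leverage sampling [8]. Gaussian filters and data-dependent recursion come from nearest neighbour search [2, 4], and the outer loop is a weak greedy algorithm [21]. Section 5 uses polynomial partitioning [1, 15].

## 2. Preliminaries

**Notation.** Throughout, $2\le K\le\min\{m,n\}$ and $a=\lceil K/2\rceil$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the semidefinite order. For $J\subseteq\{1,\dots,n\}$, the submatrix with columns in $J$ is $A_J$, and

$$\rho(J)=\operatorname{dist}(y,\operatorname{span}A_J).$$

The largest column norm of $A$ is $\omega$. The spark of $A$ is the least number of linearly dependent columns. An *operation* is a real arithmetic operation, a square root, a comparison, or the drawing of a standard Gaussian variable or a uniform index.

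We use two standard Gaussian estimates. The first is Markov's inequality applied to $e^{(1-\theta)\chi_j^2/2}$.

**Lemma 2.1.** *For $0<\theta<1$, one has $\mathbb P(\chi_j^2\ge x)\le\theta^{-j/2}e^{-(1-\theta)x/2}$. For $u\ge3$, one has $\mathbb P(\mathcal N(0,1)\ge u)\ge e^{-u^2/2}/(3u)$.*

The remaining lemmas are needed only in section 5.

**Lemma 2.2** [1, 15, 22]. *Consider $N$ semialgebraic subsets of $\mathbb R^\mu$ of bounded complexity and of dimension at most $j<\mu$. For each integer $D\ge1$, there is a nonzero polynomial $P$ of degree at most $D$ such that $\{P\ne0\}$ has at most $CD^\mu$ connected components, each meeting at most $CN/D^{\mu-j}$ of the sets. The constant $C$ depends only on $\mu$ and the complexity bound. For fixed $D$, such a polynomial can be found in expected time $O(N)$.*

**Lemma 2.3** [5].

1. *A nonempty semialgebraic set $G$ satisfies $\dim(\overline G\setminus G)<\dim G$.*
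2. *Projections of semialgebraic sets are semialgebraic and have no larger dimension. A semialgebraic family over $\mathbb R^q$ with fibres of dimension at most $j$ has dimension at most $q+j$.*
3. *In a semialgebraic family, lying in the same connected component of a fibre is a semialgebraic relation.*

The last assertion is a consequence of Hardt's triviality theorem.

**Lemma 2.4** [10]. *Among more than $j!\,q^j$ distinct sets of size $j$, there are $q+1$ sets whose pairwise intersections all coincide.*

## 3. FDP

We begin with the idea. Let $J$ be the set of columns selected so far, and let $\Pi$ be the orthogonal projector onto the orthogonal complement of $\operatorname{span}(A_J,y)$. Suppose that $x_1^*$ and $x_2^*$ are supported in sets $S^*$ and $T^*$ of size $a$. Then

$$\Pi y_1+\Pi y_2=-\Pi\nu. \tag{3.1}$$

Thus the ranges of $\Pi A_{S^*}$ and $\Pi A_{T^*}$ share a vector up to the noise. We look for such a pair among the $\binom na$ half-supports without examining all pairs.

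The inputs are $A,y,K$, accuracies $\varepsilon\in(0,1/2]$ and $\gamma\in(0,1]$, a coefficient bound $R>0$, and a tolerance $\delta>0$. Set

$$\theta=\frac\varepsilon8,\quad \ell=\frac a{\theta^2},\quad d=2\ell e^{2\ell},\quad \tau=\lceil16ad^2\rceil,\quad M=\lfloor e^{(1+2\theta)\ell}\rfloor,\quad k=\Big\lceil\frac{256}{\theta^4\gamma}\Big\rceil .$$

These parameters satisfy

$$\theta\le\tfrac1{16},\qquad \theta\ell\ge\sqrt\ell\ge16,\qquad \theta^{-a}\le e^{\theta\ell}. \tag{3.2}$$

**FDP.** Set $J=\emptyset$ and perform $8k$ rounds. In each round:

- form $\Pi$ and put $U_S=(R/\delta)\Pi A_S$ for every set $S$ of size $a$;
- call SEARCH on the list of all these sets;
- replace $J$ by a candidate with the smallest value of $\rho$ among those recorded in the round.

Return a least-squares solution $\widehat x$ supported in the final set $J$.

**SEARCH$(\mathcal L)$.** Here $\mathcal L$ is a nonempty list of $N$ sets of size $a$.

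**S1 (rescaling).** Define

$$F(\Sigma)=I+\frac dN\sum_{S\in\mathcal L}U_S\big(I+U_S^T\Sigma^{-1}U_S\big)^{-1}U_S^T .$$

Starting from $\Sigma=I$, replace $\Sigma$ by $F(\Sigma)$ until $\det F(\Sigma)\le2\det\Sigma$. Compute a Cholesky factorization $\Sigma^{-1}=B^TB$, and set

$$V_S=BU_S,\qquad Q_S=V_S(I+V_S^TV_S)^{-1}V_S^T .$$

**S2 (sampling).** Draw $\tau$ members of $\mathcal L$ independently and uniformly, and let $H$ be their union. For every $S\in\mathcal L$, record the candidate $J\cup H\cup S$.

**S3 (filtering).** Draw independent vectors $g_1,\dots,g_M\sim\mathcal N(0,I_m)$. Call SEARCH on each nonempty list

$$\mathcal L_i=\{S\in\mathcal L:\ \|Q_Sg_i\|^2\ge2\ell\},\qquad i=1,\dots,M.$$

**Remark 3.1.** The matrix $Q_S$ is a softened projector onto the range of $V_S$. The singular value decomposition of $V_S$ gives

$$0\preceq Q_S\preceq I,\qquad \operatorname{rank}Q_S\le a,\qquad \|(I-Q_S)V_S\|\le\max_{t\ge0}\frac{t}{1+t^2}=\frac12. \tag{3.3}$$

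The sample $H$ is not passed to the recursive calls. This is why the sparsity of the output does not depend on the depth of the recursion.

## 4. Analysis of algorithm

Let $x^*$ be any $K$-sparse vector with $\|x^*\|\le R$, and put

$$\nu=y-Ax^*,\qquad \eta=\max\{\delta,\|\nu\|\}.$$

Write $x^*=x_1^*+x_2^*$, where the two parts have disjoint supports contained in sets $S^*$ and $T^*$ of size $a$. As before, $y_i=Ax_i^*$.

### 4.1. Analysis of one call

Fix a call of SEARCH and let $\overline Q=N^{-1}\sum_{S\in\mathcal L}Q_S$. The first lemma shows that the rescaling spreads out the subspaces, and that every vector it suppresses is close to the span of the sample.

**Lemma 4.1.** *Step S1 stops after at most $m\log_2(1+daR^2\omega^2/\delta^2)$ replacements. At termination, $\|B\|\le1$ and $\overline Q\preceq(2/d)I$. With probability at least $3/4$ over step S2,*

$$\operatorname{dist}(z,\operatorname{span}\Pi A_H)\le\sqrt2\,\|Bz\|\qquad\text{for all }z\in\mathbb R^m. \tag{4.1}$$

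**Proof.** Inversion reverses the order of positive definite matrices, so $F$ preserves it. Since $F(I)\succeq I$, the iterates increase. They are bounded above by $(1+d\max_S\|U_S\|^2)I$, and $\|U_S\|^2\le aR^2\omega^2/\delta^2$. Each replacement more than doubles the determinant, which proves the first assertion.

At termination, $I\preceq\Sigma\preceq F(\Sigma)$. Hence $\|B\|\le1$. Since $B\Sigma B^T=I$, the matrix $BF(\Sigma)B^T$ has all eigenvalues at least $1$ and determinant at most $2$. Therefore

$$I\preceq BF(\Sigma)B^T=BB^T+d\,\overline Q\preceq2I, \tag{4.2}$$

and in particular $\overline Q\preceq(2/d)I$.

Let $\widehat Q$ be the average of $Q_S$ over the sample. By (3.3), $\|Q_S\|_F^2\le a$, so

$$\mathbb E\,\|d(\widehat Q-\overline Q)\|_F^2\le d^2a/\tau\le1/16 .$$

With probability at least $3/4$, this norm is at most $1/2$. On that event, (4.2) gives $BB^T+d\widehat Q\succeq I/2$.

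Given $z$, let $v$ be its component orthogonal to $\operatorname{span}\Pi A_H$, and put $\zeta=B^{-T}v$. Every sampled set satisfies $V_S^T\zeta=U_S^Tv=0$, so $\widehat Q\zeta=0$. It follows that $\|v\|^2=\zeta^TBB^T\zeta\ge\|\zeta\|^2/2$. Thus

$$\|v\|^2=\langle v,z\rangle=\langle\zeta,Bz\rangle\le\sqrt2\,\|v\|\,\|Bz\|,$$

which is (4.1). □

The next lemma controls the sizes of the subproblems. It holds for every list.

**Lemma 4.2.** *The lists produced in S3 satisfy*

$$\mathbb E\sum_{i=1}^M|\mathcal L_i|^{1+\varepsilon}\le\tfrac12N^{1+\varepsilon}.$$

**Proof.** By (3.3), $\|Q_Sg_1\|^2$ is stochastically dominated by $\chi_a^2$. Lemma 2.1 and (3.2) give

$$\mathbb E|\mathcal L_1|\le N\theta^{-a/2}e^{-(1-\theta)\ell}\le Ne^{-(1-2\theta)\ell}. \tag{4.3}$$

For the second moment, call an ordered pair $(S,T)\in\mathcal L^2$ *close* if $\|Q_SQ_T\|>\theta$. The case $S=T$ is allowed. Since $Q_S^2\preceq Q_S$,

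$$\|Q_SQ_T\|^2\le\operatorname{tr}(Q_S^2Q_T^2)\le\operatorname{tr}(Q_SQ_T).$$

The average of the right-hand side over all pairs is $\operatorname{tr}(\overline Q^2)\le2a/d$. Hence the fraction of close pairs is at most $2a/(d\theta^2)=e^{-2\ell}$.

Suppose that $(S,T)$ is not close. The matrix $Q_S^2+Q_T^2$ has rank at most $2a$, and

$$\|Q_S^2+Q_T^2\|=\left\|\begin{pmatrix}Q_S^2&Q_SQ_T\\Q_TQ_S&Q_T^2\end{pmatrix}\right\|\le1+\theta .$$

If both sets belong to $\mathcal L_1$, then $g_1^T(Q_S^2+Q_T^2)g_1\ge4\ell$. This has probability at most

$$\mathbb P\Big(\chi_{2a}^2\ge\frac{4\ell}{1+\theta}\Big)\le\theta^{-a}e^{-2(1-2\theta)\ell}\le e^{-(2-5\theta)\ell}.$$

Summing over both kinds of pairs, we obtain

$$\mathbb E|\mathcal L_1|^2\le N^2\big(e^{-2\ell}+e^{-(2-5\theta)\ell}\big)\le N^2e^{-(2-6\theta)\ell}. \tag{4.4}$$

Hölder's inequality, (4.3) and (4.4) now yield

$$M\,\mathbb E|\mathcal L_1|^{1+\varepsilon}\le M\big(\mathbb E|\mathcal L_1|\big)^{1-\varepsilon}\big(\mathbb E|\mathcal L_1|^2\big)^{\varepsilon}\le N^{1+\varepsilon}e^{(4\theta-\varepsilon+4\theta\varepsilon)\ell}.$$

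As $\varepsilon=8\theta\le1/2$, the last factor is at most $e^{-2\theta\ell}\le1/2$. □

We say that a call is *good* if its list contains $S^*$ and $T^*$ and its sample satisfies

$$\operatorname{dist}\big(y_i,\operatorname{span}(A_{J\cup H},y)\big)\le4\eta/\theta^2,\qquad i=1,2. \tag{4.5}$$

The following alternative is the main step of the analysis.

**Lemma 4.3.** *Suppose that $S^*,T^*\in\mathcal L$. Then at least one of the following holds:*

1. *the call is good with probability at least $3/4$;*
2. *each $\mathcal L_i$ contains both $S^*$ and $T^*$ with probability at least $2/M$.*

**Proof.** Put $w_i=B\Pi y_i$. These vectors are determined by $J$ and $\mathcal L$.

Suppose first that $\|w_1\|\le2\eta/\theta^2$. The distance in (4.5) equals $\operatorname{dist}(\Pi y_i,\operatorname{span}\Pi A_H)$. On the event (4.1), it is at most $2\sqrt2\,\eta/\theta^2$ for $i=1$. By (3.1), it is larger by at most $\eta$ for $i=2$. This gives the first alternative.

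Suppose now that $\|w_1\|>2\eta/\theta^2$. Since $\|x_i^*\|\le R$, we can write $w_1=V_{S^*}u_1$ and $w_2=V_{T^*}u_2$ with $\|u_i\|\le\delta\le\eta$. Also $\|w_1+w_2\|\le\eta$, by (3.1) and $\|B\|\le1$. Hence (3.3) gives

$$\|(I-Q_{S^*})w_1\|\le\eta/2,\qquad \|(I-Q_{T^*})w_1\|\le\eta/2+\eta .$$

The unit vector $v=w_1/\|w_1\|$ therefore satisfies $\|Qv-v\|\le\theta^2$ for both $Q=Q_{S^*}$ and $Q=Q_{T^*}$. For each of these matrices, write

$$Qv=\lambda v+f,\qquad \lambda\ge1-\theta^2,\quad f\perp v,\quad\|f\|\le\theta^2 .$$

Let $g$ be a standard Gaussian vector. By Chebyshev's inequality, with probability at least $1/2$ both vectors $f$ satisfy $\langle g,f\rangle\ge-2\theta^2$. This event is independent of $\langle g,v\rangle$. If in addition $\langle g,v\rangle\ge u:=(1+2\theta^2)\sqrt{2\ell}$, then for both matrices

$$\|Qg\|\ge\langle g,Qv\rangle\ge(1-\theta^2)u-2\theta^2\ge\sqrt{2\ell}.$$

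We have $u^2/2\le(1+\theta)\ell$ and $3\le u\le\frac32\sqrt\ell$. By lemma 2.1, both sets pass the filter with probability

$$p\ge e^{-(1+\theta)\ell}/(9\sqrt\ell).$$

Finally, (3.2) gives $Mp\ge e^{\theta\ell}/(18\sqrt\ell)\ge2$. □

### 4.2. Convergence of FDP

We measure progress by the gap

$$\Gamma(J)=\max\{0,\,1-\eta/\rho(J)\},$$

with $\Gamma(J)=0$ if $\rho(J)=0$. The gap lies in $[0,1]$ and does not increase when $J$ is enlarged. A good call reduces it, although no candidate need contain both halves of the support.

**Lemma 4.4.** *A good call records a candidate $J^+$ with*

$$\Gamma(J^+)\le\Gamma(J)-\frac{\theta^4}{128}\,\Gamma(J)^2. \tag{4.6}$$

**Proof.** Put $J'=J\cup H$. The function $t-\theta^4t^2/128$ is nonnegative and increasing on $[0,1]$. It is thus enough to prove (4.6) with $J'$ in place of $J$, assuming $\Gamma(J')>0$.

Let $r,z_1,z_2$ be the components of $y,y_1,y_2$ orthogonal to $\operatorname{span}A_{J'}$. By (4.5),

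$$z_i=\alpha_ir+\xi_i,\qquad \xi_i\perp r,\qquad\|\xi_i\|\le4\eta/\theta^2 .$$

Since $\|r-z_1-z_2\|\le\eta$, we have $\alpha_1+\alpha_2\ge1-\eta/\|r\|=\Gamma(J')$. By symmetry, assume that $\alpha_1\ge\Gamma(J')/2$, and take $J^+=J'\cup S^*$. Then

$$\rho(J^+)^2\le\operatorname{dist}(r,\mathbb Rz_1)^2=\frac{\|r\|^2\|\xi_1\|^2}{\alpha_1^2\|r\|^2+\|\xi_1\|^2}.$$

If $\Gamma(J^+)=0$, there is nothing to prove. Otherwise $\xi_1\neq0$, and the numbers $\varphi=\eta/\|r\|$ and $\varphi_+=\eta/\rho(J^+)$ are both less than $1$. Taking reciprocals gives

$$\varphi_+^2-\varphi^2\ge\frac{\alpha_1^2\eta^2}{\|\xi_1\|^2}\ge\frac{\theta^4}{64}\,\Gamma(J')^2 .$$

Dividing by $\varphi_++\varphi\le2$ proves the claim, because $\varphi_+-\varphi=\Gamma(J')-\Gamma(J^+)$. □

We can now state the main result.

**Theorem 4.5.** *There is an absolute constant $C$ such that the following holds. Let $A\in\mathbb R^{m\times n}$ and $y\in\mathbb R^m$ be arbitrary, and let $\varepsilon\in(0,1/2]$, $\gamma\in(0,1]$ and $R,\delta>0$. Put*

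$$s=e^{CK/\varepsilon^2}/\gamma .$$

*The output $\widehat x$ of FDP has at most $s$ nonzero entries. With probability at least $3/4$,*

$$\|y-A\widehat x\|\le(1+\gamma)\max\Big\{\delta,\ \min_{\|x\|_0\le K,\ \|x\|\le R}\|y-Ax\|\Big\}. \tag{4.7}$$

*The expected number of operations is at most*

$$s\,m^4\log(2+R\omega/\delta)\binom n{\lceil K/2\rceil}^{1+\varepsilon}. \tag{4.8}$$

*If $A$ and $y$ have integer entries of absolute value at most $2^b$, where $b\ge1$, then $R$ and $\delta$ can be chosen so that the logarithm in (4.8) is $O(m(b+\log m))$ and (4.7) implies*

$$\|y-A\widehat x\|\le(1+\gamma)\min_{\|x\|_0\le K}\|y-Ax\| . \tag{4.9}$$

**Proof.** *Sparsity.* Each round adds at most $(\tau+1)a$ columns, and $8k(\tau+1)a\le s$ for a suitable $C$.

*Cost.* Put $N_0=\binom na$. In a given round, let $Z_h$ be the sum of $|\mathcal L|^{1+\varepsilon}$ over the calls at depth $h$. Lemma 4.2 gives

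$$\mathbb EZ_h\le2^{-h}N_0^{1+\varepsilon}. \tag{4.10}$$

Thus the recursion terminates almost surely, and the expected total length of its lists is at most $2N_0^{1+\varepsilon}$.

Consider a call with $N$ sets. By lemma 4.1, step S1 takes $O(m(\ell+\log(2+R\omega/\delta)))$ iterations, each costing $O(Nm^3)$. Given the projector onto $\operatorname{span}A_J$, step S2 and the evaluation of its candidates cost $O(\tau am^2+Nm^3)$. Step S3 costs $O(MNm^2)$. Summing over calls and rounds gives (4.8), after enlarging $C$.

*Each round contains a good call with probability at least $1/2$.* Take $x^*$ to be a minimizer in (4.7), and condition on the earlier rounds. We claim the following for every $h\ge0$ and every list containing $S^*$ and $T^*$: with probability at least $1/2$, the recursion started from that list contains a good call or reaches depth $h$.

This is trivial for $h=0$. Assume it for $h$ and apply lemma 4.3. In the first alternative, the claim for $h+1$ is immediate. In the second, the $M$ branches are independent, and each has the required property with probability at least $(2/M)(1/2)$. At least one of them has it with probability at least $1-e^{-1}>1/2$. This completes the induction. By (4.10), the probability of reaching depth $h$ tends to zero, so a good call occurs with probability at least $1/2$.

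*Accuracy.* The expected number of rounds needed to obtain $k$ rounds with a good call is at most $2k$. By Markov's inequality, $8k$ rounds suffice with probability at least $3/4$. By (4.6), each such round increases $1/\Gamma$ by at least $\theta^4/128$, unless it brings $\Gamma$ to zero. The other rounds do not increase $\Gamma$. Hence the final set satisfies

$$\Gamma(J)\le128/(\theta^4k)\le\gamma/2 .$$

It follows that $\rho(J)\le\eta/(1-\gamma/2)\le(1+\gamma)\eta$, which is (4.7).

*Integer data.* Take

$$R=(2Km4^b)^K,\qquad \delta=\tfrac13(m4^b)^{-m/2}.$$

Some best $K$-sparse fit uses independent columns. Cramer's rule for its normal equations shows that its norm is at most $R$. Every nonzero value of $\rho(J)^2$ is a quotient of positive integer Gram determinants, and Hadamard's inequality bounds the denominator by $(m4^b)^m$. Thus every nonzero $\rho(J)$ is at least $3\delta$.

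If the minimum in (4.9) is positive, it exceeds $\delta$, and (4.7) is (4.9). If it is zero, (4.7) gives $\rho(J)\le2\delta$, and hence $\rho(J)=0$. □

Keeping the best of $j$ independent runs reduces the failure probability to $4^{-j}$. We next apply the theorem to the model (1.1).

**Corollary 4.6.** *Let $y=Ax^*+\nu$, where $x^*$ is $K$-sparse and $\|x^*\|\le R$.*

1. *Suppose that $\operatorname{spark}(A)>s+K$. Let $\kappa>0$ be the minimum of $\|Av\|$ over unit vectors with at most $s+K$ nonzero entries. With probability at least $3/4$,*
$$\|\widehat x-x^*\|\le3\max\{\delta,\|\nu\|\}/\kappa .$$
*For integer data with $R,\delta$ as in theorem 4.5, the term $\delta$ can be omitted. In particular, recovery is then exact if $\nu=0$.*

2. *Let $A$ be arbitrary, $\nu\sim\mathcal N(0,\sigma^2I_m)$ and $\delta\le\sigma$. For an absolute constant $C'$, with probability at least $2/3$,*
$$\frac1m\|A(\widehat x-x^*)\|^2\le C'\sigma^2\Big(\gamma+\frac{s\log n}m\Big).$$

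**Proof.** Put $h=A(\widehat x-x^*)$. The first assertion follows from $\kappa\|\widehat x-x^*\|\le\|h\|\le\|\nu\|+\|y-A\widehat x\|$.

For the second, let $Z$ be the largest norm of a projection of $\nu$ onto the span of at most $s+K$ columns. On the event (4.7), $\|\nu-h\|^2\le(1+3\gamma)\|\nu\|^2+4\delta^2$. Moreover, $2\langle\nu,h\rangle\le2Z\|h\|\le2Z^2+\|h\|^2/2$. Therefore

$$\|h\|^2\le4Z^2+6\gamma\|\nu\|^2+8\delta^2 .$$

Lemma 2.1 and a union bound give $\mathbb EZ^2=O(\sigma^2s\log n)$, while $\mathbb E\|\nu\|^2=m\sigma^2$. Apply Markov's inequality with failure probability $1/12$. □

The condition $\operatorname{spark}(A)>2K$ is necessary and sufficient for all $K$-sparse signals to be determined by their noiseless measurements [13]. It already yields a saving in the exponent that grows with $K$.

**Corollary 4.7.** *There are absolute constants $c>0$ and $K_0$ with the following property. Let $K\ge K_0$, let $A$ and $y$ be integer data as in theorem 4.5, and suppose that $\operatorname{spark}(A)>2K$ and $y=Ax^*$ with $x^*$ $K$-sparse. Then $x^*$ can be found, with probability at least $3/4$, in $n^{K-c\log K}(mb)^{O(1)}$ expected operations.*

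**Proof.** Take $\varepsilon=1/3$ and $\gamma=1$. Let $j$ be the largest even integer with $e^{9Cj}\le K$, so that $j=\Theta(\log K)$.

For each set $J_0$ of size $K-j$, project $A$ and $y$ onto the orthogonal complement of $\operatorname{span}A_{J_0}$. Multiplying by $\det(A_{J_0}^TA_{J_0})$ makes the projected data integral, with bit length $O(K(b+\log m))$. Apply FDP with sparsity level $j$. Its output $x'$ has at most $K$ nonzero entries. Solve $Ax=y$ on $J_0\cup\operatorname{supp}x'$, and accept a solution only if it is $K$-sparse. By uniqueness, an accepted solution is $x^*$.

Some $J_0$ contains all but at most $j$ elements of $\operatorname{supp}x^*$. For this choice, (4.9) shows that a solution $x$ exists with probability at least $3/4$. Then $x-x^*$ is a null vector with at most $(K-j)+j+K$ nonzero entries, so $x=x^*$. The total dependence on $n$ is at most $n^{K-j}n^{2j/3}=n^{K-j/3}$. □

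**Remark 4.8.** The convergence hypothesis (4.18) of [23] cannot hold when there are at least two blocks, each with at least $2m$ columns. In that case $n\ge4m$, and the hypothesis forces the restricted isometry constant to satisfy $\delta_{4K}<K/(3m)\le1/12$. Since $\|A^TA\|_F^2\ge(\operatorname{tr}A^TA)^2/m$, the squared off-diagonal entries in some column of $A^TA$ sum to at least

$$\frac nm(1-\delta_{4K})^2-(1+\delta_{4K})^2\ge\frac n{2m}.$$

The largest $4K-1$ of them give $\delta_{4K}^2\ge(4K-1)/(2m)$, a contradiction. We use only the allocation viewpoint of [23], and none of its estimates.

## 5. Exact solution with few measurements

The recovery guarantee in corollary 4.6 needs a number of measurements exponential in $K$. For almost every matrix, the noiseless allocations can be matched with far fewer. In this section $K$ and $m$ are fixed. As is usual in computational geometry, semialgebraic computations of bounded size take constant time.

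**Theorem 5.1.** *Fix $K\ge2$, $m\ge K+1$ and $\varepsilon>0$, and let $a=\lceil K/2\rceil$. There is a randomized algorithm with the following property. For every $n$, every $A\in\mathbb R^{m\times n}$ outside a Lebesgue null set, and every $y$, it finds a $K$-sparse solution of $Ax=y$ or correctly reports that none exists. Its expected running time is*

$$O\Big(n^{\frac{a(m-2)}{m-a-1}+\varepsilon}\Big),$$

*where the implied constant depends only on $K$, $m$ and $\varepsilon$.*

**Proof.** Solutions with at most one nonzero entry are found directly. Suppose that a sparsest solution $x^*$ has between $2$ and $K$ nonzero entries. Its columns are independent. Partition its support into nonempty sets $S^*,T^*$ of size at most $a$, with allocations $y_1,y_2$.

*Reduction to an intersection problem.* Let $\pi:\mathbb R^m\to\mathbb R^{m-1}$ be a linear surjection with kernel $\mathbb Ry$. By independence, $y_1$ is not a multiple of $y$, so $\pi y_1=-\pi y_2\ne0$. We try each coordinate $i$ in turn, and may therefore assume that $(\pi y_1)_i\ne0$. Identify the chart $\{w:w_i=1\}$ with $\mathbb R^\mu$, where $\mu=m-2$. For $1\le|S|\le a$, define

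$$\Lambda_S=\{\pi A_Su:\ \text{all entries of }u\text{ are nonzero}\}\cap\{w:w_i=1\}.$$

These are $O(n^a)$ semialgebraic sets of bounded complexity and of dimension at most $a-1<\mu$. The sets $\Lambda_{S^*}$ and $\Lambda_{T^*}$ have a common point. To *test* a pair $(S,T)$ means to check whether $|S\cup T|\le K$ and $y\in\operatorname{span}A_{S\cup T}$.

*The algorithm.* Let $D$ be a constant to be chosen below. For a list of bounded length, test all pairs. For a longer list, compute a polynomial $P$ by lemma 2.2. Call $S$ *exceptional* if, for some component $O$ of $\{P\ne0\}$, the set $\Lambda_S$ meets $\overline O$ but not $O$. Test each exceptional set against every member of the list. Then recurse, for each component $O$, on the sets $S$ with $\Lambda_S\cap O\neq\emptyset$.

The closures of the components cover $\mathbb R^\mu$. If neither $S^*$ nor $T^*$ is exceptional, both are therefore passed to a common recursive call. By induction, the pair is eventually tested.

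*The number of exceptional sets.* We claim that, for almost every $A$, this number is bounded by a constant, simultaneously for all $\pi$, $i$ and nonzero $P$ of degree at most $D$.

Fix $i$ and integers $0\le j_0<j\le a$. Write the columns of a set of size $j$ as $(X_0,X)$, where $X_0\in\mathbb R^{m\times j_0}$ and $X$ ranges over a space of dimension $e=m(j-j_0)$. Regard $\beta=(\pi,P,X_0)$ as a parameter. It ranges over a semialgebraic subset of $\mathbb R^q$, where $q$ can be chosen to depend only on $m$, $a$ and $D$. Let $E_\beta$ be the set of $X$ for which $(X_0,X)$ is exceptional. By lemma 2.3, these sets form a semialgebraic family.

For a component $O$, let $G_O$ be the set of $X$ for which the corresponding set $\Lambda$ meets $O$. Suppose that $w=\pi(X_0u+Xv)\in\overline O$, with all entries of $u$ and $v$ nonzero. Choose $w'\in O$ close to $w$, and add $\pi^+(w'-w)/v_1$ to the first column of $X$, where $\pi^+$ is a right inverse of $\pi$. This small perturbation of $X$ lies in $G_O$. Hence

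$$E_\beta\subseteq\bigcup_O\big(\overline{G_O}\setminus G_O\big),\qquad\text{and so}\qquad\dim E_\beta\le e-1 .$$

It follows that the set of tuples $(X_1,\dots,X_{q+1})$ lying in a common $E_\beta$ has dimension at most

$$q+(q+1)(e-1)<(q+1)e .$$

This is a null set. Thus, for almost every $A$, no $q+1$ disjoint groups of $j-j_0$ columns lie in a common $E_\beta$.

If more than $j!\,q^j$ sets of size $j$ were exceptional, lemma 2.4 would give $q+1$ of them with a common pairwise intersection. Taking that intersection as $X_0$ would produce such disjoint groups. This proves the claim.

*Running time.* The expected cost for lists of length at most $N$ now satisfies

$$T(N)\le CD^\mu\,T\big(CN/D^{\mu-a+1}\big)+O(N),$$

where $C$ is the constant of lemma 2.2 and the last term may depend on $D$. Put $\alpha=\mu/(\mu-a+1)+\varepsilon/a$, and choose $D$ so large that $C^{1+\alpha}D^{\mu-\alpha(\mu-a+1)}\le1/2$. Induction gives $T(N)=O(N^\alpha)$. Substituting $N=O(n^a)$ completes the proof. □

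**Remark 5.2.** Let $K\ge4$ be even. Apart from $\varepsilon$, the exponent is $K(m-2)/(2m-K-2)$.

- At $m=K+1$, it equals the known exponent $K-1$.
- It is strictly smaller for every larger $m$, and tends to $K/2$ as $m$ grows.
- At $m=2K$, it is less than $2K/3$. This is also true for $K=2$.

Almost every matrix with $2K$ rows has spark greater than $2K$, so the algorithm then recovers every $K$-sparse signal. The theorem applies almost surely to every absolutely continuous distribution of $A$, including Gaussian rows with any positive definite covariance.

## 6. Conclusions

A search for the allocations of the observation nearly halves the exponent of exhaustive search for every measurement matrix, provided that the output may use $e^{O(K/\varepsilon^2)}/\gamma$ columns. For almost every matrix and noiseless data, a constant fraction of the exponent can be saved at $m=2K$ with no additional columns.

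The constants are large, and we make no claim about practical performance. We also prove no matching lower bound. Two questions remain open: whether the sparsity in theorem 4.5 can be made polynomial in $K$, and whether the exponent in theorem 5.1 at $m=2K$ is attainable for every matrix of spark greater than $2K$.
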